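# Tight Exponential Efficiency Estimates for a Dynamic Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Kiwiel's dynamic bundle method minimizes a convex function over $\mathbb R^n_+$ while holding most variables at zero. We study the version that frees a variable only when its primal constraint is violated by more than the current optimality measure. On normalized Lipschitz problems with exact oracles, the ordinary proximal bundle method reaches accuracy $\varepsilon$ after polynomially many evaluations in $1/\varepsilon$, regardless of $n$. We show that the dynamic method, with all linearizations stored and stepsizes between a fixed positive bound and $1/\varepsilon$, needs $\exp(\Theta(\varepsilon^{-2}))$ evaluations in the worst case. With two-piece aggregation or minimal selection, no bound independent of $n$ exists. An additional Euclidean test on the neglected constraints restores polynomial bounds, and we find the order of the largest tolerance that does so. Without the Lipschitz normalization, we also give linear programs with $n$ dualized constraints and $O(\ln^3n)$ variables that force $n$ null steps at a fixed accuracy.

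**Keywords** Nondifferentiable optimization · Proximal bundle methods · Relax-and-cut · Lower complexity bounds · Hilbert's inequality

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

This paper concerns the number of oracle calls that an active-set strategy may cost in solving

$$f_*:=\inf\{f(u):u\in C\},\qquad C:=\mathbb R^n_+, \tag{1.1}$$

for a convex $f:\mathbb R^n\to\mathbb R$. The main example is the dual function $f(u)=\max_{z\in Z}\{\psi_0(z)+\langle u,\psi(z)\rangle\}$ of a program

$$\max\ \psi_0(z)\quad\text{s.t.}\quad\psi_i(z)\ge0,\ i=1,\dots,n,\quad z\in Z, \tag{1.2}$$

whose constraints are too many to be dualized at once.

A *dynamic* bundle method optimizes only the multipliers in a *working set* $I_k$, which it enlarges by separation. Convergence of such schemes was proved by Helmberg [7], Belloni and Sagastizábal [3], and Kiwiel [11]. The method of [11] tolerates every violation not exceeding its optimality measure $V_k$. Its analysis of null steps waits for $I_k$ to stop growing, which may take $n$ extensions.

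Since $n$ is meant to be huge, one would like an efficiency estimate that does not involve it. For the *static* method, in which all variables are free, such estimates are known. On Lipschitz problems, $O(\varepsilon^{-3})$ evaluations give accuracy $\varepsilon$ [10], and in the unconstrained case $O(\varepsilon^{-2})$ suffice with stepsizes of order $1/\varepsilon$ [4].

We determine what remains of these estimates in the dynamic case. Call problem (1.1) *normalized* if

- $f$ has Lipschitz constant $1$,
- each $u\in C$ with $f(u)\le f(0)$ has $|u|\le2$, and
- some minimizer $u^*$ has $|u^*|_1\le1$.

Suppose the oracle is exact, the method starts at $0$, its stepsizes lie in $[t_{\min},1/\varepsilon]$, and only constraints violated by more than $V_k$ enter the working set. We show that, with all linearizations stored, the worst-case number of evaluations on normalized problems is

$$\exp\big(\Theta(\varepsilon^{-2})\big). \tag{1.3}$$

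The lower bound holds for every stepsize rule in this range and every model built from past linearizations. The example starts from three free variables and has a solution with a single nonzero multiplier, which is free from the outset. If only the newest linearization and the aggregate or active ones are kept, the number of evaluations is unbounded for each fixed small $\varepsilon$.

To locate the cause, we also let the method require that the neglected violations have Euclidean norm at most $\theta\in(0,1]$. On normalized problems, $\theta=1$ gives the original method. Up to polynomial factors, (1.3) then becomes $\exp(\Theta(\Lambda))$, where

$$\Lambda:=\frac{\theta}{(1-\kappa)\varepsilon^2} \tag{1.4}$$

and $\kappa$ is the descent parameter. For the small models just mentioned, the complexity is polynomial when $\Lambda$ is below one absolute constant, and unbounded when it is above another.

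We are not aware of earlier lower bounds for the methods of [3,7,11]. The classical exponential example for cutting planes [8, Sect. XV.1.1] concerns a method without a proximal term. The lower bounds of Klein and Young [12] cover a broad class of Lagrangian methods, but are polynomial in $1/\varepsilon$. The closest results concern double oracle algorithms for games, which also generate rows and columns together. Zhang and Sandholm [14] give lower bounds exponential in the size of a succinctly described game, for an algorithm without stabilization. Assos et al. [2] derive upper bounds for an alternating variant from the size of triangular patterns in the game.

Triangular patterns drive our upper bound as well. We borrow two further ideas: the logarithmic growth of triangular truncation, detected by the Hilbert matrix [13], and the factorization of the triangular matrix of ones through sequences decaying like $i^{-1/2}$ (see, e.g., [5]). Our work consists in making a stabilized method follow such a factorization, and in a doubling argument that gives the matching order of the exponent.

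Section 2 states the method. The hard instances are built in Sect. 3, and the matching upper bounds are derived in Sect. 4. Section 5 treats programs with few primal variables.

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $l_1$ and $l_\infty$ norms, $e_i$ for the coordinate vectors, and $N:=\{1,\dots,n\}$.

## 2 The dynamic bundle method

The oracle is exact throughout. At $u^j$ it returns $f_j(\cdot):=f(u^j)+\langle g^j,\cdot-u^j\rangle$ with $g^j\in\partial f(u^j)$.

### 2.1 Aggregate linearizations and neglected violations

Iteration $k$ has a convex model $\check f_k\le f$, a stepsize $t_k>0$, a working set $I_k\subset N$, and a stability center $\hat u^k$ in $C_k:=\{u\in C:u_i=0,\ i\notin I_k\}$. Its trial point is

$$u^{k+1}:=\arg\min\Big\{\check f_k(u)+\tfrac1{2t_k}|u-\hat u^k|^2:u\in C_k\Big\}. \tag{2.1}$$

Equivalently, $u^{k+1}$ is the projection of $\hat u^k-t_k\hat g^k$ on $C_k$ for some $\hat g^k\in\partial\check f_k(u^{k+1})$. The *aggregate linearization* is

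$$\bar f_k(\cdot):=\check f_k(u^{k+1})+\langle\hat g^k,\cdot-u^{k+1}\rangle\le\check f_k(\cdot).$$

Put $d^k:=u^{k+1}-\hat u^k$ and $p^k:=-d^k/t_k$. The *predicted decrease* and the *optimality measure* are

$$v_k:=f(\hat u^k)-\check f_k(u^{k+1}),\qquad V_k:=\max\big\{|p^k|,\ v_k-t_k|p^k|^2+\langle p^k,\hat u^k\rangle\big\}. \tag{2.2}$$

Finally, define the vector $r^k$ of *neglected violations* by

$$r^k_i:=0\ \ (i\in I_k),\qquad r^k_i:=\max\{-\hat g^k_i,0\}\ \ (i\notin I_k).$$

For (1.2) with affine $\psi$, these are the violations of the constraints outside $I_k$ at the aggregate primal point.

For exact oracles, [11, Lem. 2.2] gives

$$t_k|p^k|^2\le v_k,\qquad f(\hat u^k)\le f(u)+\max\{V_k,|r^k|_\infty\}(1+|u|_1)\quad\forall u\in C. \tag{2.3}$$

The first inequality and (2.2) imply

$$V_k\le(1+|\hat u^k|)\max\{(v_k/t_k)^{1/2},v_k\}. \tag{2.4}$$

### 2.2 The method

**Algorithm 2.1**

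**Step 0** (*Start*). Take $\kappa\in(0,1)$, $\theta\in(0,\infty]$, $t_1\ge t_{\min}>0$ and $I_1\subset N$. Call the oracle at $\hat u^1:=u^1:=0$. Put $\bar f_0:=f_1$ and $k:=1$.

**Step 1** (*Model*). Take a convex function $\check f_k$ with

$$\max\{\bar f_{k-1},f_k\}\le\check f_k\le\max_{1\le j\le k}f_j. \tag{2.5}$$

**Step 2** (*Subproblem*). Solve (2.1) and form the quantities of Sect. 2.1.

**Step 3** (*Separation*).
(a) If $|r^k|_\infty>V_k$, add to $I_k$ one or more indices $i$ with $r_i^k>V_k$, and return to Step 2.
(b) Otherwise, if $|r^k|>\theta$, add one or more new indices to $I_k$, and return to Step 2.

**Step 4** (*Termination*). Stop if $V_k=0$.

**Step 5** (*Evaluation*). Call the oracle at $u^{k+1}$. If $f(u^{k+1})\le f(\hat u^k)-\kappa v_k$, make a *descent step*: put $\hat u^{k+1}:=u^{k+1}$, and take $t_{k+1}\ge t_{\min}$ and $I_{k+1}$ containing the support of $\hat u^{k+1}$. Otherwise make a *null step*: put $\hat u^{k+1}:=\hat u^k$ and $I_{k+1}:=I_k$, and take $t_{k+1}\in[t_{\min},t_k]$. Continue at Step 1 with $k:=k+1$.

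Unless we are following the loop between Steps 2 and 3, quantities indexed by $k$ have their values at Step 4.

**Remark 2.2** (1) For $\theta=\infty$, this is [11, Alg. 2.3] with an exact oracle, for which its stepsize correction never acts. We have made two of its choices specific. Models are built from oracle answers, and Step 3(a) frees only sufficiently violated constraints, for instance the most violated one or all of them. Formally, [11] permits any extension, even $I_k:=N$, which leads back to the static method.

(2) *Accumulation* means $\check f_k=\max_{j\le k}f_j$. *Two-piece aggregation* means $\check f_k=\max\{\bar f_{k-1},f_k\}$. *Minimal selection* keeps $f_k$ and those linearizations that have positive weights in $\bar f_{k-1}$. We say that the models have *memory* $\mu$ if $\check f_k\le\max\{f_j:\max\{1,k-\mu\}\le j\le k\}$.

(3) If $f$ has Lipschitz constant $1$, then the upper bound in (2.5) gives $|\hat g^k|\le1$. Since projections are nonexpansive,

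$$|d^k|\le t_k,\qquad|r^k|\le1. \tag{2.6}$$

Thus $\theta=1$ and $\theta=\infty$ define the same method in this case.

(4) Let $K_\varepsilon$ be the number of iterations completed before Step 4 is first reached with $V_k\le\varepsilon$. At that moment, (2.3) gives $f(\hat u^k)\le f_*+2\varepsilon$ on a normalized problem. Our upper bounds concern $K_\varepsilon$, and our lower bounds also hold for the actual error $f(\hat u^k)-f_*$.

## 3 Lower bounds

### 3.1 A family of polyhedral functions

Let $M\ge1$ be an integer. A *profile of range $M$* is a sequence $(h_i)_{i\in\mathbb Z}$ in $[0,450]$ such that

$$h_0=1,\quad h_1=12,\quad h_2=450,\quad\sum_{i\le0}h_i^2\le2,\quad\sum_{i=0}^{d-2}h_{-i}h_{d-i}\ge450\ \ (2\le d\le M). \tag{3.1}$$

Fix such a profile, an integer $m\ge4$, and constants

$$\sigma:=1/30,\qquad0<1350\,\eta\le\varepsilon\le10^{-2}. \tag{3.2}$$

Let $n:=2m+1$. For $1\le j\le m$, put $a_j:=e_{2j}$ and $b_j:=e_{2j+1}$. Put also $a_0=a_{m+1}=b_{m+1}:=0$. The shifted profile and its initial part are

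$$H^j:=\sum_{l=1}^mh_{l-j}b_l,\qquad H^j_-:=\sum_{l=1}^jh_{l-j}b_l.$$

By (3.1), $1\le|H^j_-|^2\le2$. Moreover, for $1\le i<j<m$ with $j-i\le M$,

$$\langle H^j_-,H^i\rangle\ge12,\qquad\langle H^j_-+12b_{j+1},H^i\rangle\ge450. \tag{3.3}$$

For $j-i=1$ these follow from the terms $h_0h_1$ and $12h_2$. For $j-i\ge2$ both follow from the last condition of (3.1).

Let $Y$ consist of the following three vectors for each *period* $j=1,\dots,m$:

$$\begin{aligned}
c^j&:=\varepsilon e_1+\eta(3H^j+4a_j+a_{j+1})-\sigma a_{j-1},\\
q^j&:=\varepsilon e_1+2\eta H^j+\sigma(13a_{j+1}-3a_j),\\
s^j&:=\varepsilon e_1+\eta H^j+\sigma(b_{j+1}-2a_j).
\end{aligned} \tag{3.4}$$

We refer to their second and third terms as their $\eta$-parts and $\sigma$-parts. Define

$$f^Y(u):=\max_{y\in Y}\langle-y,u\rangle. \tag{3.5}$$

In primal terms, positive entries of $y$ are violations and negative entries are slacks.

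The construction works as follows. The direction $e_1$ is a descent direction, but each point sent to the oracle also has a tiny multiplier along $a_j$. The next oracle answer has a large slack there, which defeats the descent test. The vectors $q^j$ and $s^j$ each cause one variable to be freed. The terms $H^j$ keep the vectors of earlier periods inactive.

We shall see that the oracle delivers $c^1,q^1,s^1,c^2,\dots$ in this order, and that each period $j<m$ involves the five subproblems below. In each row, $w$ is the positive part of $y^*$ restricted to $I\setminus\{1\}$, so that $\langle w,y^*\rangle=|w|^2$.

| Stage | Iteration | Working set $I$ | $y^*$ | $w/\eta$ | Outcome |
|---|---|---|---|---|---|
| 1 | $3j-2$ | $\{1,\dots,2j+1\}$ | $c^j$ | $3H^j_-+4a_j$ | oracle gives $y^+=q^j$ |
| 2 | $3j-1$ | $\{1,\dots,2j+1\}$ | $q^j$ | $2H^j_-$ | $2j+2$ is freed |
| 3 | $3j-1$ | $\{1,\dots,2j+2\}$ | $c^j$ | $3H^j_-+4a_j+a_{j+1}$ | oracle gives $y^+=s^j$ |
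| 4 | $3j$ | $\{1,\dots,2j+2\}$ | $s^j$ | $H^j_-$ | $2j+3$ is freed |
| 5 | $3j$ | $\{1,\dots,2j+3\}$ | $c^j$ | $3H^j_-+4a_j+a_{j+1}+36b_{j+1}$ | oracle gives $y^+=c^{j+1}$ |

At iteration $k$ of period $j$, call a vector *available* if it is among the first $k$ of $c^1,q^1,s^1,c^2,\dots$ and its period is at least $j-M$.

**Lemma 3.1** *Let $1\le j<m$.*

(1) *At each stage, every available $y\ne y^*$ satisfies $\langle w,y\rangle\ge\langle w,y^*\rangle+\eta^2$.*

(2) *At stages 1, 3 and 5, we have $\langle w,y^+\rangle+\eta^2\le\min\{\langle w,y\rangle,-3\sigma\eta\}$ for all $y\in Y\setminus\{y^+\}$.*

(3) *All entries of $y^*$ outside $I$ are at most $1350\eta$, except entry $2j+2$ at stage 2 and entry $2j+3$ at stage 4. These two are at least $\sigma$.*

*Proof* (1) At the five stages, $|w|^2/\eta^2$ is at most

$$34,\quad8,\quad35,\quad2,\quad1331,$$

respectively. A vector $y$ of period $i<j$ has no negative entry on the support of $w$, and satisfies $y\ge\eta H^i$ there. By (3.3), $\langle w,y\rangle/\eta^2$ is therefore at least

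$$36,\quad24,\quad36,\quad12,\quad1350.$$

It remains to check period $j$, where stage 1 has no competitor. Let $E:=\eta^2|H^j_-|^2\ge\eta^2$. At stage 2, $|w|^2=4E$ and $\langle w,c^j\rangle=6E$. At stage 4, $|w|^2=E$, $\langle w,q^j\rangle=2E$ and $\langle w,c^j\rangle=3E$. At stages 3 and 5, $\langle w,q^j\rangle\ge\sigma\eta$, and at stage 5 also $\langle w,s^j\rangle\ge28\sigma\eta$. This suffices, because $\sigma\eta\ge1350\eta^2$ by (3.2).

(2) The inner products of $w$ with the $\sigma$-parts, divided by $\sigma\eta$, are as follows.

| Stage | $q^j$ | $s^j$ | $c^{j+1}$ | $q^{j+1}$ | $s^{j+1}$ | $c^{j+2}$ (if present) |
|---|---|---|---|---|---|---|
| 1 | $-12$ | $-8$ | $-4$ | $0$ | $0$ | $0$ |
| 3 | $1$ | $-8$ | $-4$ | $-3$ | $-2$ | $-1$ |
| 5 | $1$ | $28$ | $-4$ | $-3$ | $-2$ | $-1$ |

For all other vectors they are nonnegative. Thus the entry of $y^+$ is at most $-4$, and is smaller than every other entry by at least $1$.

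All $\eta$-parts make nonnegative contributions. That of $y^+$ is at most $12\eta^2$ at stage 1 and $6\eta^2$ at stage 3. At stage 5 it equals

$$\langle w,\eta(3H^{j+1}_-+4a_{j+1})\rangle\le\sqrt{1331\cdot34}\,\eta^2\le213\eta^2.$$

The assertion follows from $\sigma\eta\ge1350\eta^2$.

(3) This is read off from (3.4), using $h_i\le450$. □

### 3.2 A long series of null steps

For use in Sect. 5, we allow small perturbations when $h_i=0$ for all $i<0$. In that case, an *admissible perturbation* replaces each $y\in Y$ by a vector $\tilde y$ with

$$\tilde y_1=\varepsilon,\qquad y_i-\delta\le\tilde y_i\le y_i\ \ (i\ge2),\qquad\delta:=\eta^2/20. \tag{3.6}$$

**Lemma 3.2** *Suppose that $\eta\ge10(1-\kappa)\varepsilon^2$ and $\eta(3|H^j|+1)\le\theta$ for all $j$. Apply Algorithm 2.1 to $f^Y$, with $I_1=\{1,2,3\}$, $g^1=-c^1$ and models of memory $3M$. Then each iteration $k\le3(m-1)$ is a null step, with*

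$$\varepsilon<V_k\le\sqrt2\,\varepsilon,\qquad|u^{k+1}|\le\sqrt2\,t_k\varepsilon,\qquad f^Y(u^{k+1})>t_k(\eta/10-\varepsilon^2). \tag{3.7}$$

*The same is true for two-piece aggregation and for minimal selection. All these assertions survive an admissible perturbation.*

*Proof* We verify by induction that the run follows the stages of Sect. 3.1, with center $0$.

At each stage, (2.5) gives $\check f_k\ge\langle-y^*,\cdot\rangle$. Indeed, this linear function is $f_k$ at stages 1, 2 and 4, and is $\bar f_{k-1}$ at stages 3 and 5. By the memory assumption, $\check f_k$ is at most the maximum of $\langle-y,\cdot\rangle$ over the available $y$.

Let $u:=t_k(\varepsilon e_1+w)$. All vectors in $Y$ have the same first entry, so Lemma 3.1(1) shows that $\check f_k=\langle-y^*,\cdot\rangle$ in a neighborhood of $u$. Also, $u$ is the projection of $t_ky^*$ on $C_k$. Hence $u$ solves (2.1), and

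$$\hat g^k=-y^*,\qquad\bar f_k=\langle-y^*,\cdot\rangle,\qquad V_k^2=v_k/t_k=\varepsilon^2+|w|^2.$$

Since $0<|w|\le37\eta\le\varepsilon$, the first two relations of (3.7) hold.

At stages 2 and 4, Lemma 3.1(3) and (3.2) show that exactly one entry of $r^k$ exceeds $V_k$. Step 3(a) must therefore free the index in the table, and no other.

At stages 1, 3 and 5, we have $|r^k|_\infty\le\varepsilon<V_k$ and $|r^k|\le\eta(3|H^j|+1)\le\theta$. The oracle is therefore called. By Lemma 3.1(2), its only possible subgradient is $-y^+$, and

$$f^Y(u)>t_k(3\sigma\eta-\varepsilon^2)=t_k(\eta/10-\varepsilon^2)\ge-\kappa t_k\varepsilon^2\ge-\kappa v_k.$$

Since $f^Y(0)=0$, the step is null. This completes the induction.

At the end of each iteration, the only active linearization is that of the current $c^j$. Two-piece aggregation and minimal selection thus produce a next model of memory $3$, and the same induction applies to them.

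Finally, consider an admissible perturbation, and form $\tilde w$ from $\tilde y^*$ as $w$ was formed from $y^*$. Then $0\le\tilde w\le w$, $|\tilde w-w|_\infty\le\delta$ and $\tilde w\neq0$. The vector $w$ has at most four nonzero entries, and all entries of $w$, $y$ and $\tilde y$ lie in $[-1,1]$. Hence

$$|\langle\tilde w,\tilde y\rangle-\langle w,y\rangle|\le8\delta<\eta^2/2.$$

The inequalities of Lemma 3.1(1)–(2) therefore hold strictly once the margins $\eta^2$ are dropped, which is all that we used. No violation increases, and the two large ones remain above $\sigma-\delta>\sqrt2\varepsilon$. So the induction is unchanged. □

### 3.3 Normalized problems

We now choose a profile whose range is exponential in its Euclidean norm.

**Lemma 3.3** *For each $S\ge2$ there is a profile of range $M:=\lfloor e^S\rfloor$ with $\sum_ih_i^2\le(510S)^2$.*

*Proof* Let $\tau_{-1}:=0$ and $\tau_i:=(1+i/S)^{1/2}$ for $i\ge0$. Put $h_1:=12$ and

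$$h_{-i}:=\tau_i-\tau_{i-1},\qquad h_{i+2}:=450/\tau_i\qquad(0\le i\le M),$$

and let all other entries be zero. For $i\ge1$ we have $h_{-i}^2\le1/(S(S+i))$, whereas

$$\sum_{i=1}^M\frac1{S+i}\le\ln(1+M/S)\le S.$$

Hence $\sum_{i\le0}h_i^2\le2$ and $\sum_ih_i^2\le146+450^2(1+S^2)\le(510S)^2$. For $2\le d\le M$, monotonicity of $h_2,\dots,h_d$ gives

$$\sum_{i=0}^{d-2}h_{-i}h_{d-i}\ge h_d\sum_{i=0}^{d-2}h_{-i}=h_d\tau_{d-2}=450.\qquad\square$$

**Theorem 3.4** *Let $0<\varepsilon\le10^{-5}$, $\kappa\in(0,1)$ and $\theta\in(0,1]$, and suppose that $\Lambda\ge80000$ in (1.4). For each odd $n\ge9$ there is a normalized problem in $\mathbb R^n$, with an exact oracle and minimizer $e_1$, such that the following holds for Algorithm 2.1 with $I_1=\{1,2,3\}$ and stepsizes $t_k\le1/\varepsilon$.*

(1) *With two-piece aggregation, minimal selection, or any models of memory $e^{\Lambda/40000}$, the first $n$ iterations are null steps with $V_k>\varepsilon$ and $f(\hat u^k)-f_*=\varepsilon$.*

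(2) *For $n=2\lfloor e^{\Lambda/40000}\rfloor+3$, this is true for all models satisfying (2.5), including accumulation. In particular, $K_\varepsilon\ge e^{\Lambda/40000}$.*

*Proof* Take the profile of Lemma 3.3 with $S:=\Lambda/40000$, and let $\eta:=10(1-\kappa)\varepsilon^2$. Then (3.2) holds and $\eta S=\theta/4000$. Each $\eta$-part has norm at most

$$\eta(3|H^j|+5)\le1540\,\eta S\le\theta/2.$$

Thus Lemma 3.2 applies, and $|y|\le\varepsilon+\frac12+\sqrt{178}/30<1$ for all $y\in Y$. Let

$$f(u):=\max\{f^Y(u),\,-\varepsilon,\,|u|-2\}, \tag{3.8}$$

with $g^1:=-c^1$. We have $f(0)=0$ and $f(e_1)=-\varepsilon=f_*$, and the problem is normalized.

By (3.7) and $t_k\le1/\varepsilon$, the points evaluated in Lemma 3.2 satisfy $f^Y(u)>-\varepsilon>|u|-2$. Hence $f=f^Y$ near each of them, and the run on $f$ is a run on $f^Y$. Since $3M\ge e^S$ and $3(m-1)\ge n$, assertion (1) follows.

In (2) we have $m=M+1$. During the first $3(m-1)=3M$ iterations, every model satisfying (2.5) has memory $3M$. □

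**Remark 3.5** (1) The function (3.8) is differentiable at every point evaluated during these iterations, except $u^1$. Also, $\hat g^k$ is unique and Step 3(a) never has a choice. Apart from the first oracle answer, no tie is broken against the method.

(2) The function (3.8) is the dual function of (1.2) with $\psi_i(z)=z_i$, $i=0,\dots,n$. Here $Z\subset\mathbb R\times\mathbb R^n$ is the convex hull of the points $(0,-y)$ for $y\in Y$, the point $(-\varepsilon,0)$, and the points $(-2,x)$ with $|x|\le1$. The aggregate primal points are $(0,-c^j)$, so they keep violating the first constraint by $\varepsilon$.

(3) A smaller componentwise threshold need not help. Let $\theta=1$, fix $\beta,\gamma>0$, and suppose that Step 3(a) frees all indices with $r^k_i>\beta V_k^\gamma$ whenever there are any. Let $B$ be the least positive integer with $1350\eta/\sqrt B\le\beta\varepsilon^\gamma$. Replace each $e_i$, $i\ge2$, by the sum of $B$ new coordinate vectors divided by $\sqrt B$, and enlarge $I_1$ accordingly. This preserves inner products and positive parts.

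Either $B=1$ or $\beta\varepsilon^\gamma<2700\eta/\sqrt B$. Hence $\beta(2\varepsilon)^\gamma<\sigma/\sqrt B$ for all small $\varepsilon$. The threshold then still separates the two kinds of entries in Lemma 3.1(3), so the same series of null steps occurs, with blocks in place of indices.

## 4 Upper bounds

In this section $f$ has Lipschitz constant $1$ and $\theta\le1$. By a *series* we mean a maximal sequence of consecutive null steps.

### 4.1 Null steps and triangular systems

**Lemma 4.1** *Let $k$ and $l$ belong to the same series.*

(1) *If $l\le k$, then $\langle r^k,d^l\rangle=0$.*

(2) *If $l>k$ and $\check f_l\ge f_{k+1}$, then $|d^l-d^k|\ge v_l-\kappa v_k$.*

(3) *If $l>k$ and $\check f_l\ge\bar f_k$, then*

$$\langle r^k,d^l\rangle\ge v_l-v_k+\frac{|d^l-d^k|^2+|d^k|^2-|d^l|^2}{2t_k}.$$

*Proof* (1) The support of $d^l$ lies in $I_l\subset I_k$.

(2) Since step $k$ is null,

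$$f(\hat u^k)-v_l\ge f_{k+1}(u^{l+1})\ge f(u^{k+1})-|d^l-d^k|\ge f(\hat u^k)-\kappa v_k-|d^l-d^k|.$$

(3) The projection formula below (2.1) shows that $\hat g^k-p^k+r^k$ is nonnegative and orthogonal to $u^{k+1}$. Its inner product with $u^{l+1}-u^{k+1}=d^l-d^k$ is thus nonnegative. Using (1), we get

$$v_k-v_l\ge\langle\hat g^k,d^l-d^k\rangle\ge\langle p^k,d^l-d^k\rangle-\langle r^k,d^l\rangle.$$

Substitute $p^k=-d^k/t_k$ and expand. □

Hilbert's inequality [6, Thm. 294] states that the matrix with entries $1/(j-i)$ off the diagonal and $0$ on it has spectral norm at most $\pi$. Applying it in each coordinate, and then using the Cauchy–Schwarz inequality, gives for finite families of vectors

$$\sum_{i\ne j}\frac{\langle X_i,D_j\rangle}{j-i}\le\pi\Big(\sum_i|X_i|^2\Big)^{1/2}\Big(\sum_j|D_j|^2\Big)^{1/2}. \tag{4.1}$$

We apply (4.1) repeatedly, each time doubling a lower bound on distances.

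**Lemma 4.2** *Let $a,\rho>0$. Suppose that vectors $x^k,d^k$, $k=1,\dots,\ell$, satisfy $|x^k|\le a$ and*

$$\langle x^k,d^l\rangle=0\ \ (l\le k),\qquad\langle x^k,d^l\rangle\ge|d^l-d^k|^2\ge\rho^2\ \ (l>k).$$

*Then $\ell\le\exp(8\pi a/\rho)$.*

*Proof* Let $\mathcal P(b,\omega)$ be the statement that

$$\frac1b\sum_{l\in B}|d^l-d^k|^2\ge\omega^2$$

for each $k$ and each set $B$ of $b$ indices larger than $k$. By assumption, $\mathcal P(1,\rho)$ holds. We claim that

$$\mathcal P(b,\omega)\ \Rightarrow\ \mathcal P(bq,2\omega),\qquad q:=\lfloor\exp(4\pi a/\omega)\rfloor. \tag{4.2}$$

Take $k$ and a set $B$ of $bq$ larger indices. Split $B$, in increasing order, into blocks $B_1,\dots,B_q$ of size $b$. Let $k_0:=k$ and $k_i:=\max B_i$, and put

$$X_i:=x^{k_i}\ \ (0\le i<q),\qquad D_j:=\frac1b\sum_{l\in B_j}(d^l-d^k)\ \ (1\le j\le q),$$

with $X_q:=D_0:=0$. Each $X_i$ is orthogonal to $d^k$. Hence $\langle X_i,D_j\rangle=0$ for $j\le i$. For $j>i$, the statement $\mathcal P(b,\omega)$ applied to $k_i$ and $B_j$ gives $\langle X_i,D_j\rangle\ge\omega^2$.

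By Chebyshev's sum inequality, the left side of (4.1) is at least

$$\omega^2\sum_{s=1}^q\frac{q+1-s}s\ge\omega^2\,\frac{q+1}2\sum_{s=1}^q\frac1s\ge\frac{\omega^2q}2\ln(q+1)\ge2\pi aq\omega.$$

By convexity of $|\cdot|^2$, its right side is at most

$$\pi aq\Big(\frac1{bq}\sum_{l\in B}|d^l-d^k|^2\Big)^{1/2}.$$

This proves (4.2).

Consequently, for each $s\ge0$, the statement $\mathcal P(b_s,2^s\rho)$ holds for some integer

$$b_s\le\exp\Big(\sum_{i\ge0}\frac{4\pi a}{2^i\rho}\Big)=\exp(8\pi a/\rho).$$

On the other hand, $|d^l-d^k|^2\le\langle x^k,d^l-d^k\rangle$ for $l>k$, so all distances $|d^l-d^k|$ are at most $a$. If $2^s\rho>a$, there can therefore be no set of $b_s$ indices larger than $1$. Thus $\ell\le b_s$. □

### 4.2 The case of accumulation

**Lemma 4.3** *Suppose accumulation is used. Let $\bar t>0$ and $\lambda\ge1$, and let $K$ be a subset of a series such that $t_k\le\bar t$ and $(1-\kappa)v_k\ge\bar t/\lambda$ for $k\in K$. Then*

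$$|K|\le561\lambda^4\exp(64\pi\theta\lambda).$$

*Proof* Each model majorizes the linearization obtained at the center. Hence $0\le v_k\le|d^k|\le\bar t$ for $k\in K$, by (2.6).

Let $\rho:=\bar t/(2\lambda)$. Cover $[0,\bar t]$ by at most $33\lambda^2$ intervals of length $\rho^2/(8\bar t)$, and $[0,\bar t^2]$ by at most $17\lambda^2$ intervals of length $\rho^2/4$. This splits $K$ into at most $561\lambda^4$ classes, within which

$$|v_l-v_k|\le\rho^2/(8\bar t),\qquad\big||d^l|^2-|d^k|^2\big|\le\rho^2/4.$$

For $k<l$ in one class, Lemma 4.1(2) gives $|d^l-d^k|\ge2\rho-\rho^2/(8\bar t)\ge\rho$. Lemma 4.1(3) then yields

$$\langle r^k,d^l\rangle\ge\frac{3|d^l-d^k|^2}{8t_k}-\frac{\rho^2}{8\bar t}\ge\frac{|d^l-d^k|^2}{4\bar t}.$$

In view of Lemma 4.1(1) and Step 3(b), Lemma 4.2 applies to every finite subset of the class, with $x^k:=4\bar tr^k$ and $a:=4\bar t\theta$. Here $8\pi a/\rho=64\pi\theta\lambda$. □

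### 4.3 The case of general models

For small $\theta$, the usual analysis of null steps (cf. [4,10]) can absorb the neglected violations.

**Lemma 4.4** *Let $\lambda\ge1$ and $\theta\le1/(16\lambda)$. Suppose that $k',\dots,k''$ is an initial part of a series, on which $(1-\kappa)v_k\ge t_k/\lambda$. Then*

$$k''-k'\le\frac{64\lambda}{1-\kappa}\ln\frac{\lambda t_{k'}}{t_{\min}}.$$

*Proof* Let $\omega_k:=v_k-|d^k|^2/(2t_k)$, so that $v_k/2\le\omega_k\le v_k$ by (2.3). Fix $k'\le k<k''$, and put $\Delta:=|d^{k+1}-d^k|$ and $\gamma:=(1-\kappa)v_k$. Since $t_{k+1}\le t_k$,

$$\omega_k-\omega_{k+1}\ge v_k-v_{k+1}+\frac{|d^{k+1}|^2-|d^k|^2}{2t_k}\ge\max\Big\{\gamma-2\Delta,\ \frac{\Delta^2}{2t_k}-\theta\Delta\Big\}.$$

The first term of the maximum comes from Lemma 4.1(2) and $|d^k|\le t_k$. The second comes from Lemma 4.1(3) and $\langle r^k,d^{k+1}\rangle=\langle r^k,d^{k+1}-d^k\rangle\le\theta\Delta$.

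If $\Delta\le\gamma/4$, the first term is at least $\gamma/2$. Otherwise $\theta\le\gamma/(16t_k)\le\Delta/(4t_k)$, and the second term is at least $\gamma^2/(64t_k)\ge\gamma/(64\lambda)$. In both cases,

$$\omega_{k+1}\le\Big(1-\frac{1-\kappa}{64\lambda}\Big)\omega_k.$$

Since $f_{k'}$ is the linearization at the center, $v_{k'}\le|d^{k'}|$, and so $\omega_{k'}\le t_{k'}/2$. Also, $\omega_{k''}\ge t_{\min}/(2\lambda)$. The bound follows. □

### 4.4 Synthesis

**Theorem 4.5** *There is a polynomial $P$ in $1/\varepsilon$, $1/\kappa$, $1/(1-\kappa)$ and $1/t_{\min}$ with the following property. Let $\varepsilon,\theta\in(0,1]$, and apply Algorithm 2.1 to a normalized problem of any dimension, with any $I_1$ and with stepsizes $t_k\le1/\varepsilon$.*

(1) *With accumulation, $K_\varepsilon\le Pe^{4000\Lambda}$.*

(2) *If $\Lambda\le1/144$, then $K_\varepsilon\le P$ for all models satisfying (2.5).*

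*Proof* The centers satisfy $f(\hat u^k)\le f(0)$, so $|\hat u^k|\le2$. For each iteration counted by $K_\varepsilon$, (2.4) gives

$$v_k\ge\min\{t_k\varepsilon^2/9,\ \varepsilon/3\}=t_k\varepsilon^2/9. \tag{4.3}$$

Since $f(0)-f_*\le1$, at most $9/(\kappa t_{\min}\varepsilon^2)$ of these iterations are descent steps. It remains to bound their number in each series.

(1) Split them into at most $1+\log_2(1/(\varepsilon t_{\min}))$ groups, on each of which $\bar t/2<t_k\le\bar t$ for some $\bar t$. By (4.3), Lemma 4.3 applies to each group with $\lambda:=18/((1-\kappa)\varepsilon^2)$. Its exponent is $1152\pi\Lambda\le4000\Lambda$.

(2) By (4.3), Lemma 4.4 applies with $\lambda:=9/((1-\kappa)\varepsilon^2)$. □

**Remark 4.6** Fix $\kappa$ and $t_{\min}$, let $\varepsilon\downarrow0$, and consider the supremum of $K_\varepsilon$ over the problems and runs of Theorem 4.5.

(1) For $\theta=1$ and accumulation, Theorems 3.4(2) and 4.5(1) prove (1.3). The constants in the two exponents are far apart, and we have not optimized them.

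(2) With accumulation and $\theta$ depending on $\varepsilon$, the supremum is polynomial in $1/\varepsilon$ if and only if $\theta=O(\varepsilon^2\ln(1/\varepsilon))$. The natural choice $\theta=\varepsilon$ still gives $\exp(\Theta(1/\varepsilon))$.

(3) With two-piece aggregation or minimal selection, the supremum is polynomial for $\theta\le(1-\kappa)\varepsilon^2/144$, and infinite for $\theta\ge80000(1-\kappa)\varepsilon^2$.

(4) The static method has $r^k=0$, so it obeys Theorem 4.5(2), in particular on the instances (3.8). Their difficulty is thus caused by the working set.

(5) Step 3(b) needs a bound on the Euclidean norm of all neglected violations. An oracle that finds one most violated constraint does not directly supply it.

## 5 Lagrangian relaxation with few primal variables

The primal problem of Remark 3.5(2) has about as many variables as constraints, whereas relax-and-cut is usually applied when constraints are far more numerous. We now reduce the primal dimension. In exchange, we bound each constraint function separately, and no longer claim that $f$ has Lipschitz constant $1$.

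We use the inner product form of the Johnson–Lindenstrauss lemma [9]. Given $p\ge2$ vectors of norm at most $R$ and $\gamma\in(0,1)$, there is a linear map into $\mathbb R^D$, $D=O(\gamma^{-2}\ln p)$, that changes none of their inner products by more than $\gamma R^2$. Applying it to a matrix factorization is a standard way to obtain low-rank approximations; see [1].

**Theorem 5.1** *Let $\varepsilon:=10^{-5}$. For each odd $n\ge9$ there is a program (1.2) in $O(\ln^3n)$ variables, together with an exact oracle, having the following properties.*

(1) *The set $Z$ is a polytope, each $\psi_i$ is affine with $|\psi_i|\le1$ on $Z$, and $e_1$ solves the dual problem.*

(2) *Algorithm 2.1 with $\theta=\infty$ and $I_1=\{1,2,3\}$ begins with $n$ null steps, during which $f(\hat u^k)-f_*=\varepsilon$. This holds for every $\kappa$, all stepsizes and all models satisfying (2.5).*

*If (2) is required only for two-piece aggregation and minimal selection, then $O(\ln n)$ variables suffice.*

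*Proof* Let $\eta:=10\varepsilon^2$. Take the profile with $h_i=0$ for $i<0$ and $h_i=450$ for all $i\ge2$. It has every range $M$.

For $y\in Y$ of period $j$, let $y^\circ$ be the vector obtained by replacing $h_i$ with $0$ for $i>2$. Then $|y^\circ|\le1$ and

$$y=y^\circ+\xi_y\sum_{l=j+3}^mb_l\qquad\text{with}\quad0\le\xi_y\le1350\eta\le1.$$

Let $\nu:=\lceil\log_2m\rceil$, and consider the dyadic intervals of $\{1,\dots,2^\nu\}$. Each $l$ lies in $\nu+1$ of them; let $\chi_l$ be the indicator vector of this family. The set $\{j+3,\dots,2^\nu\}$ is a disjoint union of at most $\nu+1$ of them; let $\chi'_j$ be the indicator vector of such a family. Then $\langle\chi_l,\chi_j'\rangle$ equals $1$ if $l\ge j+3$, and $0$ otherwise. Put

$$\alpha_{2l}:=(a_l,0),\qquad\alpha_{2l+1}:=(b_l,\chi_l),\qquad\beta_y:=(y^\circ,\xi_y\chi_j').$$

There are fewer than $3n$ of these vectors, their squared norms are at most $\nu+2$, and $y_i=\langle\alpha_i,\beta_y\rangle$ for $i\ge2$.

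Since $\delta$ in (3.6) is now an absolute constant, there is a linear map $\Phi$ into $\mathbb R^D$, $D=O(\ln^3n)$, such that

$$|\langle\Phi\alpha_i,\Phi\beta_y\rangle-y_i|\le\delta/2\qquad(i\ge2,\ y\in Y).$$

Let $Z\subset\mathbb R\times\mathbb R^D$ be the convex hull of $0$ and the points $(1,\Phi\beta_y)$. For $z=(z_0,z')$, put

$$\psi_0(z):=\varepsilon(z_0-1),\qquad\psi_1(z):=-\varepsilon z_0,\qquad\psi_i(z):=\tfrac12\delta z_0-\langle\Phi\alpha_i,z'\rangle\ \ (i\ge2).$$

The vectors $\tilde y:=-\psi(1,\Phi\beta_y)$ form an admissible perturbation $\tilde Y$ of $Y$. The dual function is $f=\max\{f^{\tilde Y},-\varepsilon\}$, with $f(0)=0$ and $f(e_1)=f_*=-\varepsilon$. This gives (1).

Let the oracle return $g^1=-\tilde c^1$, and apply Lemma 3.2 with $M=m$. Its hypotheses hold for every $\kappa$. By (3.7), $f^{\tilde Y}(u^{k+1})>0$ whatever the stepsizes, so the constant piece does not affect the run. This proves (2).

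For the final assertion, use the vectors $y^\circ$ in place of $y$. They come from a profile of range $1$, which suffices for the two models in question. The components $\chi_l$ and $\chi_j'$ can then be dropped, so all vectors have norm at most $1$ and $D=O(\ln n)$. □

**Remark 5.2** (1) In terms of the number $\bar m$ of primal variables, Theorem 5.1 forces $\exp(\Omega(\bar m^{1/3}))$ Lagrangian subproblems with accumulation, and $\exp(\Omega(\bar m))$ with two-piece aggregation or minimal selection. The accuracy is fixed, and dualizing the first constraint alone would give the optimal value.

(2) Exact oracles are a special case of those in [11], so our lower bounds also limit any efficiency estimate for the inexact method. They do not cover the delayed extension rule of [3] or the proximal-projection variant of [11, Sect. 8], which generate different trial points.
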